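\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{tikz}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]

\colorlet{tred}{red!25}
\colorlet{tblue}{blue!45}
\newcommand{\tile}[3]{\fill[#1] (#2-0.5,#3-0.5) rectangle (#2+0.5,#3+0.5);}

\title{A simple proof that \textsc{Turning Tiles} is PSPACE-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\textsc{Turning Tiles} is a universal ruleset: its positions realize every game value of normal play. Yoshiwatari, Kiya, Suetsugu, Hanaka, and Ono showed that deciding its winner is PSPACE-complete, even with one token. Their proof combines seven gadgets with the hardness of planar \textsc{Generalized Geography} and a grid embedding theorem. This paper proves the same theorem directly from quantified Boolean formulas. The board is a rectangle of red and blue stripes, modified by four explicit rules. No planarity result, wire routing, or parity adjustment is needed.
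\end{abstract}

\section{Introduction}

Combinatorial game theory assigns a value to each position of a finite two-player game with perfect information and no chance. A ruleset is \emph{universal} if all of these values occur among its positions. Carvalho and Santos~\cite{CS} found the first such ruleset, \textsc{Generalized Konane}, which Hearn~\cite{Hearn} had proved PSPACE-complete. Suetsugu introduced \textsc{Turning Tiles} as a second example~\cite{S22} and derived further examples from it~\cite{S23}.

Yoshiwatari, Kiya, Suetsugu, Hanaka, and Ono~\cite{YKSHO} proved that \textsc{Turning Tiles} is PSPACE-complete as well. Theirs is the only earlier proof that we know of. It starts from the theorem of Lichtenstein and Sipser~\cite{LS} that \textsc{Generalized Geography} is PSPACE-complete on planar bipartite graphs of maximum degree three. The graph is embedded in a grid by a result of Valiant~\cite{Valiant}, and is then simulated by five vertex gadgets, a connection gadget, and a parity gadget.

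This paper gives a proof whose only outside ingredient is the PSPACE-completeness of quantified Boolean formulas. The idea is to color the rows of the board red and blue alternately. A token traveling vertically then makes forced single steps, whereas a token traveling horizontally can pass many columns in one move. Thus the stripes already provide all the wires and all their crossings, and an occurrence of a variable in a clause is encoded by recoloring one tile.

Several ingredients are borrowed. The players first set the variables and then dispute a clause, as in the classical reductions to Geography~\cite{Schaefer,LS}. Pham and Ferland~\cite{PF} recently followed this plan for another grid game, \textsc{Slime Trail}, using separate merge, diode, and crossover gadgets. The observation that a crossing need only be usable once comes from~\cite{LS}. Paths that force the play, and choices made by stopping a straight move, appear in~\cite{S22,YKSHO}. Placing positive and negative clauses on opposite sides of the variables is familiar from planar monotone 3-SAT~\cite{BK}.

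\medskip

We recall the rules of \textsc{Turning Tiles}. Each tile of a rectangular board is blue, red, or black, and a token stands on a black tile. Two players, Blue and Red, take turns. A move slides the token north, south, east, or west over one or more consecutive tiles of the mover's color. The mover may stop on any of these tiles, and every tile the token enters becomes black. The first player left without a move loses. As a decision problem, \textsc{Turning Tiles} asks whether the player to move wins a given position.

\section{Preliminaries}

It is PSPACE-complete to decide the truth of a fully quantified Boolean formula in prenex conjunctive normal form~\cite{SM,Stockmeyer}. We use the following routine normalization. A clause is \emph{positive} if none of its literals is negated, and \emph{negative} if all of them are.

\begin{lemma}\label{lem:qbf}
It is PSPACE-hard to decide the truth of
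\[
\Phi=\exists x_1\,\forall x_2\cdots\exists x_{n-1}\,\forall x_n\;(C_1\wedge\dots\wedge C_m),
\]
where $n\ge2$ is even, $m\ge1$, each clause is positive or negative, and $x_n$ occurs in no clause.
\end{lemma}

\begin{proof}
Write each clause of an arbitrary instance as $C^+\vee C^-$, separating its unnegated and negated literals. This is equivalent to $\exists z\,((C^+\vee z)\wedge(C^-\vee\neg z))$ for a new variable $z$, which we quantify after the old ones. Then insert unused variables to obtain the required prefix.
\end{proof}

We write $+1$ for true and $-1$ for false. Let $\sigma_j=+1$ if $C_j$ is positive and $\sigma_j=-1$ otherwise. An assignment $(a_1,\dots,a_n)$ satisfies $C_j$ exactly when $a_i=\sigma_j$ for some variable $x_i$ occurring in $C_j$.

The \emph{owner} of $x_i$ is Blue for odd $i$ and Red for even $i$. Let the owners choose $a_1,\dots,a_n$ in this order. If $\Phi$ is true, Blue can force all clauses to be satisfied. Otherwise Red can force some clause to be false.

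\section{PSPACE-completeness of {\normalfont\textsc{Turning Tiles}}}

\begin{theorem}[first proved in~\cite{YKSHO}]\label{thm:main}
Deciding the winner of a one-token position of \textsc{Turning Tiles} is PSPACE-complete.
\end{theorem}

\begin{proof}
Every move blackens a tile, so no play has more moves than the board has tiles. A depth-first search of the game tree therefore finds the winner in polynomial space.

For hardness, take $\Phi$ as in Lemma~\ref{lem:qbf}. We build a position that Blue, moving first, wins if and only if $\Phi$ is true. In outline, the token first descends a ladder in the middle of the board, and the side it uses at each level is the value of a variable. Red then picks the column of a clause, and Blue picks the row of one of its literals. Red wins by sliding along that row to the center, unless the descent has cut the row. Figure~\ref{fig:board} shows a complete board.

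\paragraph{The board}
Put $r_i=(i-1)(2m+1)$ for $1\le i\le n+1$, so that $r_i$ is even exactly when $i$ is odd. The $2m$ rows strictly between $r_i$ and $r_{i+1}$ form \emph{band} $i$. For $1\le j\le m$, let $r_{i,j}$ be the $j$th even row of band $i$.

The board consists of the tiles $(c,r)$ with column $|c|\le 3m+1$ and row $0\le r\le r_{n+1}$, where rows are numbered from north to south. Columns $+1$ and $-1$ are the \emph{rails}. Column $c_j=\sigma_j(3j+1)$ is the \emph{clause column} of $C_j$. Color the even rows red and the odd rows blue, and then make the following changes in order.
\begin{enumerate}
\item Blacken the blue tiles of column $0$.
\item For $1\le i\le n$, give $(0,r_i)$ the color of the owner of $x_i$, and blacken $(\pm2,r_i)$. We call $(0,r_i)$ the \emph{rung} of $x_i$.
\item Whenever $x_i$ occurs in $C_j$, make $(3j\sigma_j,r_{i,j})$ blue. We call this tile a \emph{gate} of $C_j$.
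\item In the top row, blacken every tile outside columns $-1,0,c_1,\dots,c_m$. In the bottom row, make the two \emph{exits} $(\pm2,r_{n+1})$ blue.
\end{enumerate}
The token starts on the black tile $(1,0)$. The board has $O(nm^2)$ tiles and can be written down in polynomial time. If a square board is wanted, pad it with black tiles.

\begin{figure}[t]
\centering
\begin{tikzpicture}[x=3.6mm,y=-3.6mm,font=\scriptsize]
\fill[tred] (-10.5,-0.5) rectangle (10.5,28.5);
\foreach \yy in {1,3,...,27}{
  \fill[tblue] (-10.5,\yy-0.5) rectangle (10.5,\yy+0.5);
  \tile{black}{0}{\yy}}
\fill[black] (-10.5,-0.5) rectangle (10.5,0.5);
\foreach \xx in {-7,-1,4,10}{\tile{tred}{\xx}{0}}
\foreach \yy in {7,14,21}{\tile{black}{-2}{\yy}\tile{black}{2}{\yy}}
\foreach \yy in {0,14}{\tile{tblue}{0}{\yy}\node at (0,\yy) {$=$};}
\foreach \yy in {7,21}{\tile{tred}{0}{\yy}\node at (0,\yy) {$=$};}
\foreach \xx/\yy in {3/2,3/8,-6/10,-6/18,9/12,9/20}{
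  \tile{tblue}{\xx}{\yy}\node at (\xx,\yy) {G};}
\foreach \xx in {-2,2}{\tile{tblue}{\xx}{28}\node at (\xx,28) {E};}
\foreach \xx in {-10,...,11}{\draw[white,very thin] (\xx-0.5,-0.5)--(\xx-0.5,28.5);}
\foreach \yy in {0,...,29}{\draw[white,very thin] (-10.5,\yy-0.5)--(10.5,\yy-0.5);}
\fill[white] (1,0) circle [radius=1.1mm];
\foreach \kk/\yy in {1/0,2/7,3/14,4/21,5/28}{
  \node[left] at (-10.6,\yy) {$r_{\kk}=\yy$};}
\foreach \kk/\yy in {1/3.5,2/10.5,3/17.5,4/24.5}{
  \node[right] at (10.6,\yy) {band \kk};}
\foreach \kk/\xx in {1/4,2/-7,3/10}{\node at (\xx,-1.3) {$c_{\kk}=\xx$};}
\node at (0,-1.3) {$0$};
\end{tikzpicture}
\caption{The board for $\exists x_1\forall x_2\exists x_3\forall x_4\,((x_1\vee x_2)\wedge(\neg x_2\vee\neg x_3)\wedge(x_2\vee x_3))$. Red tiles are lighter than blue ones, and the white disk is the token. Rungs, gates, and exits are marked $=$, G, and E.}
\label{fig:board}
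\end{figure}

\paragraph{Moving on stripes}
Call the rungs, gates, and exits \emph{switches}. They are exactly the tiles whose color is opposite to that of their row, and no two of them are adjacent. This gives two facts, which we use throughout.
\begin{itemize}
\item From a tile that is not a switch, the only possible horizontal move is a single step onto a switch. All red switches lie in column $0$.
\item After a horizontal step onto a switch, the opponent can only move on in the same direction, because any tile above or below a switch is black or has the color of the switch.
\end{itemize}
Along the rails and clause columns the colors alternate, so vertical moves there are single steps. The token can never reverse, since the tile behind it is black.

\paragraph{Setting the variables}
The play begins with $n$ rounds. At the start of round $i$, the token is on a rail tile $(\varepsilon,r_i)$, no other tile in or below that row has been visited, and the owner $P$ of $x_i$ is to move. This holds initially for $i=1$.

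Player $P$ can step south or step onto the rung. In the second case the opponent must move to $(-\varepsilon,r_i)$ and stop there, since $(-2\varepsilon,r_i)$ is black. Then $P$ can step south or, if $i>1$, north.

Stepping north loses. Indeed, the token came through band $i-1$ on rail $\varepsilon$, and it is now forced back through that band on the unvisited rail $-\varepsilon$. Row $r_{i-1}$ has the color of $P$, so it falls to $P$ to enter $(-\varepsilon,r_{i-1})$. If this tile is black, $P$ has no move. If it is not, the rung of $x_{i-1}$ is unused, because crossing a rung leaves both rail tiles of its row black. The opponent then answers by stepping onto that rung, and $P$ is stuck because $(\varepsilon,r_{i-1})$ is black.

We may therefore assume that $P$ steps south, on a rail $a_i\in\{+1,-1\}$ that $P$ chooses freely. We take $a_i$ as the value of $x_i$. No switch lies beside a rail within a band, so all moves are forced until the token reaches $(a_i,r_{i+1})$ with the other player to move. This ends round $i$. After round $n$, only rail tiles and rungs have been visited, and
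\begin{equation}\label{eq:record}
\text{in each band $i$, rail $a_i$ is black and rail $-a_i$ is unvisited.}
\end{equation}
The token is now on $(a_n,r_{n+1})$, and Blue's only move is onto the adjacent exit. Red must then slide outward along the bottom row, and may stop in any column $c$ with $a_nc\ge3$.

\paragraph{Red wins if $\Phi$ is false}
Red chooses values so that some clause $C_j$ is false. Since $x_n$ occurs in no clause, such a $C_j$ is known before round $n$. Red chooses $a_n=\sigma_j$ and, after Blue takes the exit, slides to column $c_j$.

The token now travels north, and Red answers each northward step with another. The top tile $(c_j,0)$ is red, so Blue loses by staying in the column. The only switches beside the column are the gates of $C_j$. Suppose that Blue steps onto the gate in row $r_{i,j}$. As $C_j$ is false, we have $a_i=-\sigma_j$, so $(\sigma_j,r_{i,j})$ is still red by~\eqref{eq:record}. Hence Red can slide all the way to $(0,r_{i,j})$. This tile has no blue neighbor, and Red wins.

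\paragraph{Blue wins if $\Phi$ is true}
Blue chooses values so that every clause is satisfied. Call a later position \emph{good} if Red has just moved to a tile $(c,r)$ with $|c|\ge2$ and $r>0$, and no other tile $(c',r')$ with $2\le|c'|\le|c|$ and $r'<r_{n+1}$ has been visited. Here $r$ is necessarily even. Red's slide along the bottom row produces a good position. We show by induction on $|c|$ that Blue wins every good position.

Suppose first that $c$ is not a clause column. Then there is an even row $t$ such that $(c,t)$ was not red initially, while the tiles of column $c$ in the odd rows between $r$ and $t$ are all blue. If $|c|\ge3$, take $t=0$. If $|c|=2$, then $r$ lies in some band $i$, and we take the even one of $r_i$ and $r_{i+1}$. Blue keeps making single steps toward row $t$. No red switch lies beside the column, so Red's only possible reply is a single step in the same direction. Red thus runs out of moves, at the latest when row $t$ is next.

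Suppose now that $c=c_j$. Choose a variable $x_i$ of $C_j$ with $a_i=\sigma_j$. Blue steps along the column toward row $r_{i,j}$, and Red's replies are again forced. That row is even, so it is Blue's turn when the token stands on $(c_j,r_{i,j})$, and Blue steps onto the gate. Red must move on toward column $0$, but $(\sigma_j,r_{i,j})$ is black by~\eqref{eq:record}. So Red stops in a column $d$ with $2\le|d|<|c|$. All the other tiles visited in the meantime lie farther from column $0$ than this one does. The new position is therefore good, and Blue wins by induction.
\end{proof}

The two consequences drawn in~\cite{YKSHO} follow as they do there. First, additional tokens can be placed in a black margin, where they never move.

\begin{corollary}
For every $k\ge1$, \textsc{Turning Tiles} with $k$ tokens is PSPACE-complete.
\end{corollary}

Second, Suetsugu~\cite[proofs of Theorems 5 and 6]{S23} translates a position of \textsc{Turning Tiles}, tile by tile, into positions of \textsc{Go on Lattice} and \textsc{Beyond the Door} with the same game tree. Both games are in PSPACE, since each move uses up a node or a room.

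\begin{corollary}
Both \textsc{Go on Lattice} and \textsc{Beyond the Door} are PSPACE-complete.
\end{corollary}

\begin{thebibliography}{99}

\bibitem{BK}
M.~de Berg and A.~Khosravi.
Optimal binary space partitions for segments in the plane.
\emph{International Journal of Computational Geometry \& Applications}, 22(3):187--205, 2012.

\bibitem{CS}
A.~Carvalho and C.~P. dos Santos.
A nontrivial surjective map onto the short Conway group.
In \emph{Games of No Chance 5}, pages 271--284. Cambridge University Press, 2019.

\bibitem{Hearn}
R.~A. Hearn.
Amazons, Konane, and Cross Purposes are PSPACE-complete.
In \emph{Games of No Chance 3}, pages 287--306. Cambridge University Press, 2009.

\bibitem{LS}
D.~Lichtenstein and M.~Sipser.
Go is polynomial-space hard.
\emph{Journal of the ACM}, 27(2):393--401, 1980.

\bibitem{PF}
A.~Pham and M.~Ferland.
Cardinal Grid Slime Trail is PSPACE-complete.
arXiv:2608.05118, 2026.

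\bibitem{Schaefer}
T.~J. Schaefer.
On the complexity of some two-person perfect-information games.
\emph{Journal of Computer and System Sciences}, 16(2):185--225, 1978.

\bibitem{Stockmeyer}
L.~J. Stockmeyer.
The polynomial-time hierarchy.
\emph{Theoretical Computer Science}, 3(1):1--22, 1976.

\bibitem{SM}
L.~J. Stockmeyer and A.~R. Meyer.
Word problems requiring exponential time.
In \emph{Proceedings of the 5th ACM Symposium on Theory of Computing}, pages 1--9, 1973.

\bibitem{S22}
K.~Suetsugu.
Discovering a new universal partizan ruleset.
arXiv:2201.06069, 2022.

\bibitem{S23}
K.~Suetsugu.
New universal partizan rulesets and a new universal dicotic partisan ruleset.
arXiv:2301.05497, 2023.

\bibitem{Valiant}
L.~G. Valiant.
Universality considerations in VLSI circuits.
\emph{IEEE Transactions on Computers}, C-30(2):135--140, 1981.

\bibitem{YKSHO}
K.~Yoshiwatari, H.~Kiya, K.~Suetsugu, T.~Hanaka, and H.~Ono.
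Turning Tiles is PSPACE-complete.
arXiv:2310.01983, 2023.

\end{thebibliography}

\end{document}
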